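# The smoothed maximum likelihood estimator in uniform deconvolution: the effect of zeros and gaps

Claude

*Autonomous unpublished manuscript*

A density can be estimated from observations with added Uniform(0,1) noise by smoothing the nonparametric maximum likelihood estimator of the distribution function. This estimator is known to be asymptotically normal, at all but finitely many points, if the density is continuous and bounded away from zero on a bounded supporting interval. We assume only that the distribution function is continuous and that its support is bounded and has no gap of length one or more. We determine all limit distributions under the usual normalization, at every point strictly between the ends of the support and for all bandwidths with $h\to0$ and $nh\to\infty$. The variance of the limit never exceeds the known one. A gap at an integer distance from the point of estimation can make it strictly smaller, and a zero of the density at such a distance can make the limit non-normal, even for bandwidths of order $n^{-1/7}$. The main tool is a finite sample inequality of Marshall's type.

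*Key Words and Phrases:* boxcar deconvolution, Marshall's lemma, maximum principle, non-normal limit.

## 1 Introduction

In many incomplete data problems the nonparametric maximum likelihood estimator (MLE) of a distribution function has no closed form. Its functionals are then usually studied by showing that the order restriction has no first order effect on them. For this the MLE must have many jumps everywhere, and so the underlying density is assumed to stay away from zero. We investigate what happens without this assumption in uniform deconvolution, where a variable with distribution function $F_0$ is seen only after addition of independent Uniform(0,1) noise.

Let $\hat F_n$ be the MLE of $F_0$, let $K$ be a kernel and $K_h(u)=h^{-1}K(u/h)$, and put
$$
\hat f_{n,h}(t)=\int K_h(t-x)\,d\hat F_n(x),\qquad D_n(t)=\{nh^3\}^{1/2}\Big\{\hat f_{n,h}(t)-\int K_h(t-x)\,dF_0(x)\Big\}. \tag{1}
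$$
The main theorem of GROENEBOOM and JONGBLOED (2003) says that, as $h\downarrow0$ and $nh^3\to\infty$,
$$
D_n(t)\xrightarrow{\mathcal D}N(0,\sigma^2),\qquad \sigma^2=F_0(t)\{1-F_0(t)\}\int K'(u)^2du. \tag{2}
$$
It requires that $F_0$ has support $[0,M]$ and a continuous density bounded away from zero there. It also requires that neither $t$ nor $M-t$ is an integer, a restriction that the authors expected to be unnecessary.

For $M>1$ the explicit form of $\sigma^2$ is due to VAN ES (2011); see also Example 4.2 in GROENEBOOM and JONGBLOED (2025). Van Es also showed that the best combination of two inversion estimators has limit variance $\sigma^2$ for any density that is bounded near $t$. Other estimators and minimax rates are studied in HALL and MEISTER (2007) and BELOMESTNY and GOLDENSHLUGER (2021).

We keep the bounded support, and otherwise ask only that $F_0$ is continuous and that all gaps in its support are shorter than one. Theorem 2 gives every limit distribution of $D_n(t)$, for every $t\in(0,M)$, when $h\to0$ and $nh\to\infty$. It has the following consequences.

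* If $F_0$ has a positive derivative at the finitely many points $t+k\in(0,M)$, $k\in\mathbb Z$, then (2) holds if and only if $nh^3\to\infty$. In particular, the restriction on $t$ can be dropped.
* The variance of the limit is always at most $\sigma^2$. If $nh^3\to\infty$, some of the points $t+k\ne t$ lie in gaps, and the derivative is positive at the others, then the limit is normal with a strictly smaller variance. So the smoothed MLE improves on the estimator of van Es without being told where the gaps are.
* For a twice differentiable density that is positive at $t$, and $h\sim cn^{-1/7}$, we obtain a necessary and sufficient condition for a normal limit. It can fail for a polynomial density.

Section 2 describes the model. In Section 3 we prove a deterministic bound for local integrals of $\hat F_n-F_0$. Section 4 introduces the limit problem, and Section 5 contains the main theorem and its proof.

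## 2 Uniform deconvolution

We observe $Z_i=X_i+Y_i$, $1\le i\le n$, where all $X_i\sim F_0$ and $Y_i\sim\text{Uniform}[0,1)$ are independent. Writing $g_F(z)=F(z)-F(z-1)$, the distribution $G_0$ of $Z_i$ has density $g_0=g_{F_0}\le1$, and
$$
\sum_{j\le0}g_0(x+j)=F_0(x),\qquad\sum_{j\in\mathbb Z}g_0(x+j)=1. \tag{3}
$$
The empirical measure of the $Z_i$ is $\mathbb G_n$. The asymptotic results use two conditions.

**(G)** $F_0$ is continuous, $F_0(0)=0$, $F_0(M)=1$, and $g_0>0$ on $(0,M+1)$.

**(K)** $K$ is a symmetric probability density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$.

A *gap* is a bounded component of the complement of the support. For continuous $F_0$, condition (G) says that the support has end points $0$ and $M$ and that all gaps are shorter than one. A density need not exist.

EXAMPLE 1. Two distributions that satisfy (G), but not the conditions under which (2) was obtained, are

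(a) the uniform distribution on $[0,1]\cup[\frac32,\frac52]$;

(b) the distribution with density $\frac49(x-\frac32)^2$ on $[0,3]$.

For both, (2) will turn out to fail at points where the density is smooth and positive.

## 3 The maximum likelihood estimator $\hat F$

The MLE $\hat F=\hat F_n$ maximizes $\int\log g_F\,d\mathbb G_n$ over all distribution functions. As in GROENEBOOM and JONGBLOED (2003), we take the version whose atoms are among the $Z_i$. Let $\hat g=g_{\hat F}$, which is positive at the observations. Differentiation in the direction of a point mass at $x$ gives
$$
S(x):=1-\int_{[x,x+1)}\frac{d\mathbb G_n}{\hat g}\ \ge0. \tag{4}
$$
Since $\int S\,d\hat F=0$, the function $S$ vanishes at the atoms of $\hat F$. It is a left-continuous step function and, with $0/0=0$,
$$
\Delta S(x):=S(x+)-S(x)=\frac{\mathbb G_n\{x\}}{\hat g(x)}-\frac{\mathbb G_n\{x+1\}}{\hat g(x+1)}. \tag{5}
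$$
We also need the least mass of an open unit interval that has mass on both sides:
$$
\kappa_n=1\wedge\inf\{\hat F(z-)-\hat F(z-1):\ \hat F(z-1)>0,\ \hat F(z-)<1\}.
$$
The consistency argument in the next lemma is standard; compare GROENEBOOM and WELLNER (1992).

LEMMA 1. *Under* (G), *almost surely, $\|\hat F_n-F_0\|_\infty\to0$, the largest atom of $\hat F_n$ is at most $M+o(1)$, and $\liminf\kappa_n\ge\min_{[1/2,M+1/2]}g_0>0$.*

PROOF. Integrating (4) against $dF_0$ gives $\int g_0/\hat g\,d\mathbb G_n\le1$. For fixed $\epsilon>0$ the functions $g_0/(\hat g+\epsilon)$ have uniformly bounded variation. By the Glivenko–Cantelli theorem, therefore, $\int g_0^2/(\hat g+\epsilon)\,dz\le1+o(1)$. Any Helly limit $F$ of $\hat F_n$ thus satisfies $\int g_0^2/g_F\le1$ and $\int g_F\le1$, so that $\int(g_0-g_F)^2/g_F\le0$. Summing as in (3) gives $F=F_0$. The convergence is uniform because $F_0$ is continuous.

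Let $Z^*$ be the smallest observation exceeding $M$; then $Z^*\to M$. All $Z_i$ are below $M+1$, so $S(x)>S(Z^*)\ge0$ for $x>Z^*$, and there is no atom beyond $Z^*$. Hence the points $z$ in the definition of $\kappa_n$ eventually lie in $[1/2,M+1/2]$, and the last claim follows from the first. □

Let $\alpha_n(x)=(\mathbb G_n-G_0)(-\infty,x)$, and define the pseudometric
$$
\delta_n(x,y)=\sum_{j\in\mathbb Z}|\alpha_n(y+j)-\alpha_n(x+j)|.
$$
The following theorem shows that the integral of $\hat F_n-F_0$ inherits any concave local modulus of $\delta_n$. Bounds of this kind for a single isotonic projection are due to MARSHALL (1970) and, for sliding windows, YANG and BARBER (2019). Here the likelihood couples the values of $\hat F$ at integer distances in a nonlinear way, and we use a maximum principle. Comparing increments with a concave modulus at an extremal point is a device from elliptic equations; see ISHII and LIONS (1990).

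THEOREM 1. *Let $F_0$ be any distribution function, and suppose that $\kappa_n>0$. Let $t\in\mathbb R$, and let $\omega:[0,\infty)\to(0,\infty)$ be concave and nondecreasing, with $\delta_n(t,x)\le\omega(|x-t|)$ for all $x$. Then, for $k\in\mathbb Z$, $0<r\le1/2$ and every interval $I\subset[t+k-r,t+k+r]$,*
$$
\Big|\int_I\{\hat F_n(x)-F_0(x)\}\,dx\Big|\le49\,\kappa_n^{-2}\,\omega(r). \tag{6}
$$

PROOF. A common integer shift of its arguments does not change $\delta_n$, so we may take $k=0$. Write $\kappa=\kappa_n$. For a measure $\nu$ and $y<x$, put $\nu[x,y)=-\nu[y,x)$. Define the measures
$$
V_n=\sum_{j\le0}\mathbb G_n(\cdot+j),\qquad N_n=\sum_{j\in\mathbb Z}\mathbb G_n(\cdot+j),\qquad dR_n=dV_n-\hat F\,dN_n,
$$
and, for $p\in[0,1]$, $dE_{n,p}=dV_n-p\,dN_n-(F_0-p)\,dx$. By (3), for integer $l$,
$$
E_{n,p}[x+l,y+l)=\sum_j(1_{\{j\le l\}}-p)\{\alpha_n(y+j)-\alpha_n(x+j)\}. \tag{7}
$$
Both this quantity and $N_n[x,y)-(y-x)$ are bounded in absolute value by $\delta_n(x,y)$. Moreover,
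$$
(\hat F-F_0)\,dx=dE_{n,p}-(\hat F-p)(dN_n-dx)-dR_n. \tag{8}
$$
So the task is to bound $R_n$.

*Step 1: a potential.* Let $\Gamma(p,p')=p\wedge p'-pp'$ and
$$
P(u,p)=\sum_{j\in\mathbb Z}\Gamma\big(p,\hat F(u+j)\big)S(u+j),\qquad u\in\mathbb R,\ p\in[0,1].
$$
The sum is finite, and $P$ is bounded and has period one in $u$. It has three further properties.

(P1) $P(u,\cdot)$ is concave, vanishes at $0$ and $1$, and is affine on each $[\hat F(u+j),\hat F(u+j+1)]$.

(P2) If $u+j$ is an atom of $\hat F$, then $P(u,\cdot)$ is affine on $[\hat F(u+j-1),\hat F(u+j+1)]$.

(P3) If $\hat F=p$ on $[x,y)$, then $P(y,p)-P(x,p)=R_n[x,y)$.

The first two hold because $S\ge0$, with equality at atoms. For (P3), the vanishing of $S$ at atoms makes $P(\cdot,p)$ a left-continuous step function. By (5), its jump at $u$ is
$$
\sum_j\mathbb G_n\{u+j\}\,\frac{\Gamma(p,\hat F(u+j))-\Gamma(p,\hat F(u+j-1))}{\hat g(u+j)}.
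$$
If $p=\hat F(u)$ and $u+j$ is an observation, the ratio equals $1_{\{j\le0\}}-p$. So the jump is $R_n\{u\}$.

*Step 2: the maximum principle.* Fix $x\in[t-r,t+r]$ and put
$$
Q(u,p)=P(u,p)-P(x,p),\qquad w(u)=\omega(r+|u-x|),
$$
$$
\psi(p)=\kappa^{-1}1_{(0,1)}(p)+\kappa^{-2}p(1-p),\qquad H(u,p)=Q(u,p)-\{3\psi(p)+1\}w(u).
$$
The function $\psi$ is concave on $[0,1]$, and $H^*=\sup H$ is finite. We show that $H^*\le0$.

First let $v+j$ be an atom, and let $p\in(0,1)$ be the value or the left limit of $\hat F$ there. Put $p_\pm=\hat F(v+j\pm1)$. By the definition of $\kappa$, either $p_-=0$ or $p-p_-\ge\kappa$, and either $p_+=1$ or $p_+-p\ge\kappa$.

It follows that $\psi(p)$ exceeds the linear interpolation of $\psi(p_-)$ and $\psi(p_+)$ by at least one. Indeed, if both $p_\pm$ lie in $(0,1)$, the quadratic term contributes $\kappa^{-2}(p-p_-)(p_+-p)\ge1$. Otherwise the end points in $\{0,1\}$ have total interpolation weight at least $\kappa$, and the indicator term contributes at least one. By (P1) and (P2), $Q(v,\cdot)$ is convex on $[p_-,p_+]$. Hence
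$$
H(v,p)\le H^*-3w(v). \tag{9}
$$

Now let $u$ be arbitrary. By (P1), $H(u,\cdot)$ is convex between successive levels $\hat F(u+j)$, so it suffices to bound $H(u,p)$ for $p=\hat F(u+j)$. If $p\in\{0,1\}$, then $H(u,p)<0$. Otherwise $u+j\in[\tau,\tau')$ for two successive atoms $\tau<\tau'$. Let $J$ be the intersection of $[\tau-j,\tau'-j]$ with one of the half-lines $(-\infty,x]$ and $[x,\infty)$, chosen to contain $u$.

The function $\varepsilon(v)=E_{n,p}[t+j,v+j)$ satisfies $|\varepsilon|\le w$. By (P3),
$$
Q(v,p)-\varepsilon(v)=\text{const}+\int_\tau^{v+j}\{F_0(z)-p\}\,dz,\qquad v\in J,
$$
which is convex in $v$. Since $w$ is concave on $J$, the function $Q(\cdot,p)-\varepsilon-3\psi(p)w$ is convex on $J$. It lies between $H(\cdot,p)$ and $H(\cdot,p)+2w$. Therefore
$$
H(u,p)\le H(v,p)+2w(v)\quad\text{for an end point $v$ of $J$.}
$$
If $v=x$, the right side is $\{1-3\psi(p)\}w(x)<0$. If not, $v+j$ is one of the atoms $\tau,\tau'$, and (9) bounds the right side by $H^*-\omega(r)$. So $H^*\le\max\{0,H^*-\omega(r)\}$, which forces $H^*\le0$.

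We have $3\psi+1\le5\kappa^{-2}$ and $\omega(3r)\le3\omega(r)$. As the roles of $u$ and $x$ can be exchanged,
$$
|Q(u,p)|\le q:=15\kappa^{-2}\omega(r),\qquad|u-t|\le r,\quad p\in[0,1]. \tag{10}
$$

*Step 3: back to $R_n$.* Let $x<y\le t+r$, so that $y\le x+1$. Cut $[x,y)$ at the atoms $\tau\in(x,y)$ and apply (P3) to each piece. This gives
$$
R_n[x,y)=Q(y,\hat F(y-))-\sum_\tau\big\{Q(\tau,\hat F(\tau))-Q(\tau,\hat F(\tau-))\big\}.
$$
By (P1) and (P2), each $Q(\tau,\cdot)$ is affine on $[\hat F(x),\hat F(x+1)]$. By (10), its slope there is at most $2q/\hat g(x+1)$ in absolute value. The atoms in $(x,y)$ have total mass at most $\hat g(x+1)$. Hence $|R_n[x,y)|\le3q$.

Finally, integrate (8) over $[x,y)$ with $p=0$. The first term contributes at most $2\omega(r)$. So does the second, because $\hat F=\int_0^11_{\{\hat F>p\}}dp$ and the sets $\{\hat F>p\}$ are closed half-lines. This proves (6). □

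A first consequence is a bound that is uniform in the point and the bandwidth.

COROLLARY 1. *Under* (G) *and* (K), *the supremum of $|D_n(t)|$ over $t\in\mathbb R$ and $n^{-1}\log n\le h\le1/2$ is $O_p(\sqrt{\log n})$.*

PROOF. Apply Bernstein's inequality to the $O(n^2)$ intervals with end points in $n^{-1}\mathbb Z\cap[0,M+2]$, and bracket other intervals by these. With probability tending to one, for all $x$ and $y$,
$$
|\alpha_n(y)-\alpha_n(x)|\le C\big\{(|y-x|\,n^{-1}\log n)^{1/2}+n^{-1}\log n\big\}.
$$
At most $2M+4$ terms of $\delta_n(x,y)$ are nonzero, so a multiple of this bound serves as $\omega$ for all $t$. Two integrations by parts give
$$
D_n(t)=(n/h)^{1/2}\int K''(v)\int_t^{t+hv}\{\hat F_n(x)-F_0(x)\}\,dx\,dv. \tag{11}
$$
Now use Theorem 1 and Lemma 1. □

## 4 The local limit problem

Assume (G) and fix $t\in(0,M)$. Let $\mathcal I=\{k\in\mathbb Z:0<t+k<M\}$, $k_-=\min\mathcal I-1$ and $k_+=\max\mathcal I+1$. Put $p_k=F_0(t+k)$ and $q_k=p_k-p_{k-1}$. Then $p_{k_-}=0$, $p_{k_+}=1$, and $q_k>0$ precisely for $k_-<k\le k_+$.

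Vectors indexed by $\mathcal I$ are extended by zero at $k_\pm$. Define $\Sigma=(\Gamma(p_k,p_l))_{k,l\in\mathcal I}$ and
$$
(Ay)_k=\frac{y_k-y_{k-1}}{q_k}-\frac{y_{k+1}-y_k}{q_{k+1}},\qquad k\in\mathcal I. \tag{12}
$$
The slope of $\Gamma(\cdot,p_l)$ drops by one at $p_l$ and is constant on either side, so $A=\Sigma^{-1}$. The same inversion underlies the explicit influence function in VAN DE GEER (2000), Example 11.2.3e.

Let $\mathcal C$ be the Banach space of continuous $x:\mathbb R\to\mathbb R$ with $x(0)=0$ and $x(v)=o(|v|^{3/4})$ as $|v|\to\infty$, normed by $\sup_v|x(v)|/(1+|v|)^{3/4}$. We repeatedly use that *a convex or concave element of $\mathcal C$ is zero*.

Let $\xi=(\xi_k)_{k\in\mathcal I}$ be two-sided Brownian motion with $\operatorname{cov}\xi(v)=|v|\Sigma$. Its Cameron–Martin space has squared norm $\int\varphi'^{\,T}A\varphi'$ and is dense in $\mathcal C^{\mathcal I}$. So the law of $\xi$ has full support in $\mathcal C^{\mathcal I}$.

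For each $k\in\mathcal I$, let a closed set $B_k\subset\mathbb R$ and a locally finite measure $\mu_k$ on $\mathbb R\setminus B_k$ be given. They will describe the rescaled mass of $F_0$ near $t+k$, which is infinite on $B_k$. We call $k$

* *free* if $B_k=\mathbb R$;
* *thin* if $B_k=\emptyset$;
* *flat* if it is thin and $\mu_k=0$.

By convention, $k_-$ and $k_+$ are flat.

We say that $e\in\mathcal C^{\mathcal I}$ is a *fit* to $x\in\mathcal C^{\mathcal I}$ if there are constants $\gamma_k\in[0,\infty]$ such that the functions $s_k=\gamma_k+(A(x-e))_k$, $k\in\mathcal I$, satisfy
$$
s_k\ge0\text{ on }\mathbb R,\qquad s_k=0\text{ on }B_k, \tag{13}
$$
$$
e_k''+\mu_k\ge0\text{ on }\mathbb R\setminus B_k,\qquad e_k''+\mu_k=0\text{ on }\{s_k>0\}. \tag{14}
$$
Derivatives are taken in the sense of distributions. Coupled conditions of a related type describe the limit of the MLE for competing risks in GROENEBOOM, MAATHUIS and WELLNER (2008).

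LEMMA 2. *Let $e$ and $\tilde e$ be fits to $x$ and $\tilde x$, and put $d=e-\tilde e$ and $\varphi=x-\tilde x$. Then:*

*(i) $\|d\|\le C\|\varphi\|$ in $\mathcal C^{\mathcal I}$, where $C$ depends only on $\Sigma$.*

*(ii) If $\varphi$ is smooth and $\varphi'$ has compact support, then $d$ is Lipschitz and $\int d'^{\,T}Ad'\le\int\varphi'^{\,T}A\varphi'$.*

PROOF. If $\gamma_k=\infty$, then $B_k=\emptyset$ and $e_k''=-\mu_k$. So $e_k$ is concave, hence zero, and $k$ is flat. The same applies to the second fit. If $k$ is flat, then $e_k$ and $\tilde e_k$ are convex, hence zero.

Put $\rho_k=(A(\varphi-d))_k$ for flat $k$, and $\rho_k=s_k-\tilde s_k$ otherwise. Then $\rho=A(\varphi-d)+\text{const}$, and by (13) and (14),
$$
d_k\text{ is locally concave on }\{\rho_k>0\}\text{ and locally convex on }\{\rho_k<0\}. \tag{15}
$$

Let $W_0(u,v)=12(1+|u-v|)^{3/4}+(1+u^2+v^2)^{3/8}$. For $u\ne v$, its second derivative in either variable is at most
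$$
-\tfrac94(1+|u-v|)^{-5/4}+\tfrac34(1+u^2+v^2)^{-5/8}.
$$
This is negative, since $(1+|u-v|)^2\le3(1+u^2+v^2)$. Let $W$ be either $W_0$ or $(|u-v|\wedge1)+\epsilon W_0$ with $\epsilon>0$. In both cases $W$ is strictly concave in each variable on either side of the diagonal. Put
$$
[z]=\sup_{u,v}\frac{z(v)-z(u)}{W(u,v)},\qquad z\in\mathcal C.
$$

If $d_k\ne0$, the supremum $[d_k]$ is attained at some $u\ne v$, because the ratio tends to zero at infinity. Then $d_k-[d_k]W(u,\cdot)$ has a maximum at $v$, so $d_k$ is not convex near $v$. Likewise, $d_k$ is not concave near $u$. By (15), $\rho_k(v)\ge0\ge\rho_k(u)$. Dividing $\rho_k(v)-\rho_k(u)\ge0$ by $W(u,v)$ yields
$$
\big(q_k^{-1}+q_{k+1}^{-1}\big)[d_k]-q_k^{-1}[d_{k-1}]-q_{k+1}^{-1}[d_{k+1}]\le[(A\varphi)_k].
$$
This also holds if $d_k=0$. As $A^{-1}=\Sigma$ has nonnegative entries,
$$
[d_k]\le\sum_l\Sigma_{kl}\,[(A\varphi)_l]. \tag{16}
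$$
For $W=W_0$, $[\cdot]$ is equivalent to the norm of $\mathcal C$. This proves (*i*).

For (*ii*), use the second choice of $W$ in (16) and let $\epsilon\downarrow0$. This shows that $d$, and hence $\rho$, is bounded and Lipschitz. Let $\chi=\chi_0(\cdot/L)$, where $\chi_0\ge0$ is smooth, has compact support and equals one near zero.

For $\epsilon>0$, the Lipschitz function $(\chi\rho_k-\epsilon)_+$ has compact support in $\{\rho_k>0\}$, where $d_k''\le0$. So $\int d_k'\{(\chi\rho_k-\epsilon)_+\}'\ge0$. The same inequality holds with $-(-\chi\rho_k-\epsilon)_+$. Adding the two and letting $\epsilon\downarrow0$ gives $\int d_k'(\chi\rho_k)'\ge0$.

For large $L$ we have $d'=-\Sigma\rho'$ on the support of $\chi'$. Summing over $k$ therefore gives
$$
\int\chi\,d'^{\,T}A(\varphi'-d')\ge-\int\chi'\,d'^{\,T}\rho=-\frac12\int\chi''\rho^T\Sigma\rho=O(1/L).
$$
Letting $L\to\infty$, we get $\int d'^{\,T}Ad'\le\int d'^{\,T}A\varphi'<\infty$. Now (*ii*) follows from the Cauchy–Schwarz inequality. □

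So $x$ has at most one fit, denoted by $\Psi(x)$, and $\Psi$ is Lipschitz on its domain. The domain is closed. Indeed, along a convergent sequence in it the fits converge by (*i*), the constants $\gamma_k$ converge in $[0,\infty]$ along a subsequence, and (13) and (14) pass to the limit.

## 5 Limit distributions of the density estimator based on $\hat F$

For bandwidths $h=h_n$, define the measures
$$
\mu_{n,k}(u,v]=(nh)^{1/2}\{F_0(t+k+hv)-F_0(t+k+hu)\}.
$$
They are linked to the limit problem by the following condition.

**(L)** For each $k\in\mathcal I$, $\mu_{n,k}(I)\to\infty$ for every open interval $I$ meeting $B_k$, and $\mu_{n,k}\to\mu_k$ vaguely on $\mathbb R\setminus B_k$.

*Every subsequence has a further subsequence that satisfies* (L) *for some $(B_k,\mu_k)$.* To see this, first make $\mu_{n,k}(I)$ converge in $[0,\infty]$ for all open intervals with rational end points. Let $\mathbb R\setminus B_k$ be the union of those with a finite limit, and extract a vague limit on this set. So the next theorem describes all limit distributions of $D_n(t)$.

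THEOREM 2. *Let* (G) *and* (K) *hold and let $t\in(0,M)$. Suppose that $h\to0$, $nh\to\infty$ and* (L) *holds. Then $\Psi$ is defined on all of $\mathcal C^{\mathcal I}$. With $e=\Psi(\xi)$, $T_k=\int K''(v)e_k(v)\,dv$ for $k\in\mathcal I$, and $T_{k_\pm}=0$, we have:*

*(i) $D_n(t)\xrightarrow{\mathcal D}T_0$.*

*(ii) $\operatorname{var}T_0\le\sigma^2$, with $\sigma^2$ as in* (2).

*(iii) Suppose that $0$ is free, and let $a<0<b$ be the nearest indices that are not free. Then*
$$
T_0=U+\frac{p_b-p_0}{p_b-p_a}\,T_a+\frac{p_0-p_a}{p_b-p_a}\,T_b, \tag{17}
$$
*where $U\sim N(0,\sigma_{a,b}^2)$ is independent of $(T_a,T_b)$, and*
$$
\sigma_{a,b}^2=\frac{\{F_0(t)-F_0(t+a)\}\{F_0(t+b)-F_0(t)\}}{F_0(t+b)-F_0(t+a)}\int K'(u)^2du. \tag{18}
$$
*If $a$ and $b$ are flat, then $T_0=U$. If they are both thin, but not both flat, then $T_0$ is not normal.*

*(iv) If $0$ is flat, then $T_0=0$. If $0$ is thin but not flat, then $T_0$ is neither constant nor normal.*

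The following special cases do not involve (L).

COROLLARY 2. *Let* (G) *and* (K) *hold, and let $t\in(0,M)$, $h\to0$ and $nh\to\infty$.*

*(i) If $F_0$ has a finite positive derivative at $t+k$ for all $k\in\mathcal I$, then* (2) *holds if and only if $nh^3\to\infty$.*

*(ii) Let $a<0<b$ be integers such that $F_0$ has a positive derivative at $t+k$ for $a<k<b$, while each of $t+a$ and $t+b$ lies in a gap or outside $(0,M)$. If $nh^3\to\infty$, then $D_n(t)\xrightarrow{\mathcal D}N(0,\sigma_{a,b}^2)$.*

*(iii) Let $F_0$ have a density $f_0$ that is twice differentiable at $t+k$ for all $k\in\mathcal I$, with $f_0(t)>0$, and let $h\sim cn^{-1/7}$, $c>0$. Then*
$$
n^{2/7}\{\hat f_{n,h}(t)-f_0(t)\}\xrightarrow{\mathcal D}\tfrac12c^2f_0''(t)\int u^2K(u)\,du+c^{-3/2}T_0.
$$
*Here $k\in\mathcal I$ is free if $f_0(t+k)>0$, and otherwise it is thin with $d\mu_k=\frac12c^{7/2}f_0''(t+k)v^2dv$. With $a$ and $b$ as in Theorem 2, the limit is normal if and only if $f_0''(t+k)=0$ for all $k\in\{a,b\}\cap\mathcal I$. In that case $T_0\sim N(0,\sigma_{a,b}^2)$.*

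REMARK. Corollary 2 contains the limit statements of Theorem 2 in GROENEBOOM and JONGBLOED (2003), now at all $t\in(0,M)$.

The fraction in (18) equals $\{(p_0-p_a)^{-1}+(p_b-p_0)^{-1}\}^{-1}$. So $\sigma_{a,b}^2<\sigma^2$ as soon as $t+a$ or $t+b$ lies in $(0,M)$. In Example 1(a) with $t<1/2$, the fraction is $t(1-t)/2$, whereas $F_0(t)\{1-F_0(t)\}=t(2-t)/4$. At $t=0.4$ the limit variance is thus 25% below that of the estimator of VAN ES (2011).

In Example 1(b) with $t=1/2$ and $h\sim cn^{-1/7}$, the zero at $t+1$ makes the limit non-normal. Non-normal limits for smoothed isotonic estimators with $h$ of order $n^{-1/3}$ were found by VAN DER VAART and VAN DER LAAN (2003). Here they occur at the rate optimal bandwidth and are caused by a distant point.

PROOF OF THEOREM 2. For $k_-\le k\le k_+$, let
$$
e_{n,k}(v)=(n/h)^{1/2}\int_{t+k}^{t+k+hv}\{\hat F_n(x)-F_0(x)\}\,dx.
$$
By (11), $D_n(t)=\int K''e_{n,0}$. The measure $e_{n,k}''+\mu_{n,k}$ is nonnegative, and is concentrated on the points $v$ for which $t+k+hv$ is an atom of $\hat F_n$.

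*Step 1: the noise.* The local empirical processes
$$
\zeta_{n,j}(v)=(n/h)^{1/2}\{\alpha_n(t+j+hv)-\alpha_n(t+j)\}
$$
converge jointly in distribution, uniformly on compacta, to independent two-sided Brownian motions $\zeta_j$ with variances $q_j|v|$. This is the usual functional limit theorem for $h\to0$ and $nh\to\infty$, which applies because $g_0$ is continuous (VAN DER VAART and WELLNER, 1996, Section 2.11.3). On compacta only finitely many $j$ contribute.

The processes $\xi_k=\sum_j(1_{\{j\le k\}}-p_k)\zeta_j$ have covariances $|v|\Gamma(p_k,p_l)$. So they form a version of $\xi$, with $\xi_{k_\pm}=0$.

The maximal inequality for intervals (ibid., Theorem 2.14.1) gives
$$
\mathrm E\sup_{|x-y|\le r}|\alpha_n(x)-\alpha_n(y)|\le C(r/n)^{1/2}\ \text{ for each fixed }y,\qquad \mathrm E\|\alpha_n\|_\infty\le Cn^{-1/2}.
$$
Using the first bound for $r\le1$ and the second for $r>1$, we get $\mathrm E\sup_{|x-t|\le r}\delta_n(t,x)\le C'(r/n)^{1/2}$ for all $r>0$. Summation over $r=2^mh$, $m\ge0$, shows that
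$$
\Lambda_n=\sup_v\frac{(n/h)^{1/2}\delta_n(t,t+hv)}{(1+|v|)^{2/3}}
$$
has bounded expectation.

It suffices to prove (*i*) along a further subsequence of any given subsequence. By the almost sure representation theorem (ibid., Theorem 1.10.4), we may therefore assume that, almost surely, $\zeta_{n,j}\to\zeta_j$ locally uniformly, $\Lambda_n$ is bounded, and the conclusions of Lemma 1 hold. In Steps 2 to 4 we fix such an outcome, with $\xi\in\mathcal C^{\mathcal I}$. Convergence of functions is locally uniform.

*Step 2: compactness.* Theorem 1 with $\omega(r)=\Lambda_n(h/n)^{1/2}(1+r/h)^{2/3}$ gives, for large $n$,
$$
|e_{n,k}(v)|\le C(1+|v|)^{2/3},\qquad|v|\le1/(2h).
$$
Next, given $L$ and $\epsilon>0$, there is a constant $C_1$ such that, for large $n$,
$$
(n/h)^{1/2}\delta_n(t+hu,t+hv)\le\epsilon+C_1|v-u|,\qquad|u|\le L,\ v\in\mathbb R.
$$
For small $|v-u|$ this follows from the convergence of the $\zeta_{n,j}$ to continuous limits, and otherwise from the bound on $\Lambda_n$. Apply Theorem 1 at $t+hu$ with $\omega(r)=(h/n)^{1/2}(\epsilon+C_1r/h)$. For $|u|,|v|\le L$ and large $n$, this gives
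$$
|e_{n,k}(v)-e_{n,k}(u)|\le49\kappa_n^{-2}(\epsilon+C_1|v-u|).
$$
By the Arzelà–Ascoli theorem, the sequences $(e_{n,k})_n$ are relatively compact, with limit points in $\mathcal C$. Take a subsequence along which $e_{n,k}\to e_k$ for $k_-\le k\le k_+$.

*Step 3: the score equations.* On $[t+k-Lh,t+k+Lh]$, the functions $\hat F$ and $\hat g$ tend uniformly to $p_k$ and $q_k$. Their total variations there tend to zero, since $\hat F$ is monotone. So (7), (8) with $p=p_k$, and integration by parts give
$$
(n/h)^{1/2}R_n[t+k,t+k+hv)\to y_k(v):=\xi_k(v)-e_k(v). \tag{19}
$$

Write $r_j=R_n\{x+j\}$, and note that $\mathbb G_n\{x\}=\hat g(x)N_n\{x\}+r_0-r_{-1}$ and $N_n\{x+1\}=N_n\{x\}$. For $|x-t-k|\le Lh$ and large $n$, substitution in (5) gives
$$
\begin{aligned}
\Delta S(x)&=\frac{r_0-r_{-1}}{\hat g(x)}-\frac{r_1-r_0}{\hat g(x+1)},&&k\in\mathcal I,\\
\hat F(x)\,\Delta S(x)&=r_0-\frac{\hat F(x)}{\hat g(x+1)}(r_1-r_0),&&k=k_-,\\
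\{1-\hat F(x)\}\,\Delta S(x)&=r_0+\frac{1-\hat F(x)}{\hat g(x)}(r_0-r_{-1}),&&k=k_+.
\end{aligned} \tag{20}
$$
The second line uses $\hat g(x)=\hat F(x)$ and $r_{-1}=0$. The third uses $\hat g(x+1)=1-\hat F(x)$ and $r_1=0$, which hold by Lemma 1. Both use that $\mathbb G_n$ has no mass where $\hat g=0$. All denominators in (20) stay away from zero, also when $t$ or $M-t$ is an integer.

In these three cases, let $s_{n,k}(v)$ be $(n/h)^{1/2}$ times the value at $t+k+hv$ of $S$, $\hat FS$ and $(1-\hat F)S$, respectively. The latter functions are nonnegative and vanish at the atoms of $\hat F$. They are left-continuous step functions whose jumps are given by (20). By (19) and another integration by parts, $s_{n,k}-s_{n,k}(0)$ tends to the right side of (12) if $k\in\mathcal I$, and to $y_k=-e_k$ if $k=k_\pm$. Along a further subsequence $s_{n,k}(0)\to\gamma_k\in[0,\infty]$, so $s_{n,k}$ has a limit $s_k\ge0$.

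*Step 4: identification of the limit.* A compact subset of $O_k=\{s_k>0\}$ eventually contains no rescaled atom. So for smooth $\phi\ge0$ with compact support in $O_k$ and large $n$,
$$
0\le\int\phi\,d\mu_{n,k}=-\int\phi''e_{n,k}\to-\int\phi''e_k<\infty. \tag{21}
$$
In particular, $e_k$ is locally concave on $O_k$.

Let $k=k_\pm$. If $\gamma_k=\infty$, then $e_k$ is concave on $\mathbb R$. Otherwise $s_k=\gamma_k-e_k$ is continuous, nonnegative, and locally convex where it is positive. Such a function is convex on $\mathbb R$, so again $e_k$ is concave. In both cases $e_k=0$. Thus $y_{k_\pm}=0$, and $s_k=\gamma_k+(A(\xi-e))_k$ for $k\in\mathcal I$.

Let $k\in\mathcal I$. By (21) and (L), $O_k$ does not meet $B_k$, and $e_k''+\mu_k=0$ on $O_k$. Outside $B_k$, the inequality $e_{n,k}''+\mu_{n,k}\ge0$ passes to the limit. Hence $e$ is a fit to $\xi$.

By uniqueness, all limit points of $(e_{n,k})_{k\in\mathcal I}$ equal $\Psi(\xi)$, which proves (*i*). The domain of $\Psi$ is closed and has probability one under a law with full support, so it is all of $\mathcal C^{\mathcal I}$.

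*Step 5: proof of (ii).* Regard $T_0$ as the continuous functional $x\mapsto\int K''\Psi(x)_0$. Take $\varphi$ as in Lemma 2(*ii*) and $d=\Psi(x+\varphi)-\Psi(x)$. Since $(d_0')^2\le\Sigma_{00}\,d'^{\,T}Ad'$ and $\Sigma_{00}=p_0(1-p_0)$,
$$
|T_0(x+\varphi)-T_0(x)|^2=\Big(\int K'd_0'\Big)^2\le\sigma^2\int\varphi'^{\,T}A\varphi'.
$$
By density, this holds for all $\varphi$ in the Cameron–Martin space. By the Gaussian Poincaré inequality (BOGACHEV, 1998, Chapter 5), a measurable functional that is $\sigma$-Lipschitz along the Cameron–Martin space has variance at most $\sigma^2$.

*Step 6: proof of (iii) and (iv).* For $a<k<b$, let
$$
\eta_k=\xi_k-\frac{p_b-p_k}{p_b-p_a}\,\xi_a-\frac{p_k-p_a}{p_b-p_a}\,\xi_b,
$$
and let $\eta_k=0$ otherwise. The indices strictly between $a$ and $b$ are free, so $(A(\xi-e))_k=0$ for them. This means that $\xi_k-e_k$ is an affine function of $p_k$ for $a\le k\le b$, and gives (17) with $U=\int K''\eta_0=-\int K'd\eta_0$. The Brownian motion $\eta_0$ has variance $(p_0-p_a)(p_b-p_0)/(p_b-p_a)$ per unit time, which yields (18).

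If $l\le a$ or $l\ge b$, then $\Gamma(\cdot,p_l)$ is affine on $[p_a,p_b]$. So $\eta$ is uncorrelated with these $\xi_l$, and hence independent of $\xi-\eta$, which is a function of them. Condition (14) is void for free indices, so $\Psi(\xi-\eta)=e-\eta$. Thus $(T_a,T_b)$ is a function of $\xi-\eta$, and is independent of $U$.

For flat $k$ we have $e_k=0$, so $T_k=0$. For thin $k$, (14) gives the deterministic lower bound
$$
T_k\ge-\int K\,d\mu_k>-\infty. \tag{22}
$$

Suppose that $k$ is thin but not flat, and choose a compact interval $J$ with $m=\mu_k(J)>0$. For $z\in\mathbb R$, let $x_k''$ be the point mass of size $m$ at $z$ minus the restriction of $\mu_k$ to $J$. This measure has total mass zero, so we can take $x_k$ bounded, with $x_k(0)=0$. Let the other components of $x$ be zero. Then $x$ is its own fit, with all $s_l=0$. At this $x$,
$$
T_k=mK(z)-\int_JK\,d\mu_k,\qquad T_l=0\quad(l\ne k).
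$$
The first value varies with $z$. So any linear combination of the $T_l$ in which $T_k$ has a nonzero coefficient is a nonconstant continuous functional. Since the law of $\xi$ has full support, it is not almost surely constant.

A nonconstant variable that is bounded below is not normal. Taking $k=0$ in (22) thus proves (*iv*). In the last case of (*iii*), the same argument shows that $T_0-U$ is neither constant nor normal. By Cramér's theorem, independent summands of a normal variable are normal or constant. So $T_0$ is not normal. □

PROOF OF COROLLARY 2. If $F_0$ is differentiable at $t+k$, then
$$
\mu_{n,k}(u,v]=(nh^3)^{1/2}\{F_0'(t+k)(v-u)+o(1)\}.
$$
So an index with positive derivative is free if $nh^3\to\infty$, and thin if $nh^3$ has a finite limit. An index with $t+k$ in a gap is flat.

In (*ii*), every subsequence satisfying (L) therefore has the limit $N(0,\sigma_{a,b}^2)$, and so does the whole sequence. Taking $a=k_-$ and $b=k_+$ gives sufficiency in (*i*). Necessity follows from Theorem 2(*iv*), applied along a subsequence on which $nh^3$ has a finite limit.

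In (*iii*), a zero of $f_0$ is a minimum. At such a point $t+k$, the density $(nh^3)^{1/2}f_0(t+k+hv)$ of $\mu_{n,k}$ therefore tends locally uniformly to $\frac12c^{7/2}f_0''(t+k)v^2$. This verifies (L). Taylor's theorem gives
$$
\int K_h(t-x)\,dF_0(x)=f_0(t)+\tfrac12h^2f_0''(t)\int u^2K(u)\,du+o(h^2),
$$
and Theorem 2(*i*) and (*iii*) complete the proof. □

## 6 Concluding remarks

The smoothed MLE and the best combination of inversion estimators have the same limit when the order restriction is asymptotically inactive at all points $t+k$ in $(0,M)$. In a gap the restriction is active. There the MLE recovers local averages of $F_0$ with an error that is negligible on the scale $(nh)^{-1/2}$, and the likelihood carries this information to $t$.

Zeros of the density lie between these two cases. If $f_0(x)\sim C|x-t-k|^\beta$ near $t+k$, with $C,\beta>0$, then $k$ is free when $nh^{2\beta+3}\to\infty$ and flat when $nh^{2\beta+3}\to0$. For $h$ of order $n^{-1/7}$ the transition is at $\beta=2$, the order of a nondegenerate zero of a smooth density.

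The non-normal limits need not be centered, so Theorem 2(*ii*) is a comparison of variances only. Unbounded supports and gaps of length one or more are not covered by Theorem 2. Theorem 1 holds for such distributions whenever $\kappa_n>0$, but Lemma 1 no longer keeps $\kappa_n$ away from zero.

## References

BELOMESTNY, D. and A. GOLDENSHLUGER (2021), Density deconvolution under general assumptions on the distribution of measurement errors, *Annals of Statistics* **49,** 615–649.

BOGACHEV, V. I. (1998), *Gaussian measures*, American Mathematical Society, Providence.

GROENEBOOM, P. and G. JONGBLOED (2003), Density estimation in the uniform deconvolution model, *Statistica Neerlandica* **57,** 136–157.

GROENEBOOM, P. and G. JONGBLOED (2025), Nonparametric estimation in uniform deconvolution and interval censoring, arXiv:2504.14555.

GROENEBOOM, P., M. H. MAATHUIS and J. A. WELLNER (2008), Current status data with competing risks: limiting distribution of the MLE, *Annals of Statistics* **36,** 1064–1089.

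GROENEBOOM, P. and J. A. WELLNER (1992), *Information bounds and nonparametric maximum likelihood estimation*, Birkhäuser, Basel.

HALL, P. and A. MEISTER (2007), A ridge-parameter approach to deconvolution, *Annals of Statistics* **35,** 1535–1558.

ISHII, H. and P.-L. LIONS (1990), Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, *Journal of Differential Equations* **83,** 26–78.

MARSHALL, A. W. (1970), Discussion of Barlow and van Zwet's paper, in: M. L. PURI (ed.), *Nonparametric techniques in statistical inference*, Cambridge University Press, 174–176.

VAN DE GEER, S. (2000), *Applications of empirical process theory*, Cambridge University Press, Cambridge.

VAN DER VAART, A. W. and M. J. VAN DER LAAN (2003), Smooth estimation of a monotone density, *Statistics* **37,** 189–203.

VAN DER VAART, A. W. and J. A. WELLNER (1996), *Weak convergence and empirical processes*, Springer, New York.

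VAN ES, B. (2011), Combining kernel estimators in the uniform deconvolution problem, *Statistica Neerlandica* **65,** 275–296.

YANG, F. and R. F. BARBER (2019), Contraction and uniform convergence of isotonic regression, *Electronic Journal of Statistics* **13,** 646–677.
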